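# The Minimax Regret of Online Portfolio Selection with Bounded Price Relatives

Claude

*Autonomous unpublished manuscript*

**Abstract** The weak aggregating algorithm yields a portfolio strategy with regret $O(N\sqrt T\ln T+N^2)$ against the best constant rebalanced portfolio, when $N$ stocks are traded for $T$ days and the price relatives lie in a fixed interval $[a,1]$. In this paper, we determine the best possible bound in this setting. We first analyse a simple strategy, the exact exponentiated gradient update XEG. We then treat copies of XEG with different initial portfolios as experts and obtain a strategy AXEG. Matching lower bounds give the minimax regret up to a universal factor for all $N$, $T$ and $a$. They also give its exact leading constant on both sides of a critical number of stocks. For fixed $a$ and $\ln N\ll T\ll N^2$, for example, the minimax regret is asymptotic to $(1-a)\sqrt{T\ln(N^2/T)/(4a)}$. AXEG attains these bounds up to an additive logarithmic term without knowing $T$ or $a$.

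**Keywords** Online portfolio selection · Online learning · Expert advice · Minimax regret · Exponentiated gradient

## 1 Introduction

Cover (1991) showed that an investor who makes no statistical assumptions can achieve the growth rate of the *best constant rebalanced portfolio* (BCRP). The investor's shortfall in logarithmic wealth is called the regret. Zhang and Yang (2016) approached this problem with the *weak aggregating algorithm* (WAA). Their main result, Theorem 3 of their paper, bounds the regret of their strategy WAAC by

$$\frac{N^2}{2a^2}+\Big(\frac N2\ln T+(\ln a)^2\Big)\sqrt T \tag{1}$$

when all price relatives lie in $[a,1]$. Other strategies are known to have smaller bounds, and the smallest possible bound is known for $a=0$. The markets that are worst for $a=0$ make all stocks but one worthless every day, so they do not tell us what is possible for $a>0$.

In this paper, we find the smallest quantity $V=V(N,T,a)$ that can replace (1). The answer depends on

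$$v=\frac{(1-a)^2}{4a},\qquad s=\min\{T,\sqrt{vT}\},\qquad L=\ln\frac{eN}{\max\{1,s\}},$$

and on the rate function

$$f(\rho)=\max\Big\{\ln\frac{a+(1-a)q}{a+(1-a)p}\;:\;p,q\in[0,1],\ \mathrm{kl}(q\|p)\le\rho\Big\}, \tag{2}$$

where $\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. For $a=0$ we set $v=f=\infty$. Let

$$\Phi=\begin{cases}T\min\{f(L/T),\,L\}, & N\ge s,\\[4pt] \dfrac{N-1}{2}\,\ln\dfrac{e\,T\min\{v,N\}}{N^2}, & N<s.\end{cases} \tag{3}$$

Our main result, Theorem 3, states that $V/\Phi$ always lies between two positive universal constants. It also states that $V/\Phi\to1$ whenever $N/\max\{1,s\}$ tends to $0$ or to $\infty$, uniformly in all other respects. For fixed $a$ and $N$ growing as any positive power of $T$, this improves the order or the leading constant of every earlier bound known to us.

Section 2 fixes the notation and reviews the literature. Section 3 describes the aggregation rule and the function $f$. Sections 4 and 5 present the strategies XEG and AXEG. Section 6 proves the lower bounds and the main theorem. Section 7 evaluates the bounds, and Sect. 8 concludes.

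## 2 Notation and Literature Review

Let $N\ge2$, $T\ge1$ and $0\le a<1$. A portfolio is a point of $\mathbf B=\{\mathbf b\in\mathbb R^N:b^i\ge0,\ \sum_ib^i=1\}$. On day $t$ the investor chooses $\mathbf b_t\in\mathbf B$ as a function of the past. The market then reveals a nonzero vector of price relatives $\mathbf x_t\in[a,1]^N$. The *constant rebalanced portfolio* (CRP) $\mathbf u$ has wealth $S_T(\mathbf u)=\prod_{t\le T}\mathbf u\cdot\mathbf x_t$. The regret and the minimax regret are

$$R_T=\max_{\mathbf u\in\mathbf B}\ln S_T(\mathbf u)-\sum_{t=1}^T\ln(\mathbf b_t\cdot\mathbf x_t),\qquad V=\inf_{\text{strategies}}\ \sup_{\mathbf x_1,\dots,\mathbf x_T}R_T .$$

Rescaling $\mathbf x_t$ does not change $R_T$, so the normalization $\max_ix_t^i=1$ used by Zhang and Yang does not affect $V$. Clearly $V$ is nonincreasing in $a$. We write $\mathrm{KL}$ for relative entropy.

Cover and Ordentlich (1996) proved that the *universal portfolio* (UP) with a Dirichlet prior has regret at most $\frac{N-1}2\ln\frac TN+O(N)$ for $T\ge N$. Ordentlich and Cover (1998) found $V$ exactly for $a=0$, so that case of our theorem is not new. Helmbold et al. (1998) obtained the bound $a^{-1}\sqrt{(T/2)\ln N}$ for the *exponentiated gradient* (EG) update. Orseau et al. (2017) obtained bounds of order $\sqrt{T\min\{1/a,N\}\ln N}$. Hazan and Kale (2009) replaced $\ln T$ by the logarithm of the quadratic variation, in a bound that is linear in $N$. More recent work lowers the cost of computing a strategy with regret $O(N\ln T)$ (Jézéquel et al. 2022; Jouanne et al. 2026). We know of no earlier matching bounds for $a>0$ that are uniform in $N$, $T$ and $a$.

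A change of regime near $N=\sqrt T$ is familiar from convex aggregation in statistics (Tsybakov 2003; see Dalalyan and Sebbar 2018 for mixture densities). The closest online result is that of Gerchinovitz and Yu (2014), who studied the square loss on $\ell^1$-balls. They used Maurey's method of replacing a weight vector by a random sample from it, and proved lower bounds that match up to logarithmic factors.

We borrow the sampling idea, but use the sample only as the starting point of an expert who continues to learn. This makes the cost of sampling negligible when $L$ is large. Our lower bounds adapt two classical methods: random experts (Cesa-Bianchi et al. 1997; Vovk 1998) and mutual information (Davisson et al. 1981).

## 3 The Aggregating Algorithm and the Rate Function

Suppose that expert $e$ has prior weight $\pi(de)$, proposes $\mathbf b_t^e$ on day $t$, and has wealth $W_t^e$ after that day. The investor announces

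$$\mathbf b_t=\frac{\int\mathbf b_t^e\,W_{t-1}^e\,\pi(de)}{\int W_{t-1}^e\,\pi(de)}. \tag{4}$$

The daily returns telescope, so the investor's final wealth is $\int W_T^e\,\pi(de)$. This is the aggregating algorithm (Vovk and Watkins 1998). It is the WAA with the exponent $1/\sqrt t$ replaced by $1$.

Let $\mu$ be the Dirichlet$(\frac12,\dots,\frac12)$ distribution on $\mathbf B$. By UP we mean rule (4) applied to the CRPs with prior $\mu$. Put

$$K_k=\sum_{j=0}^{k-1}\ln\frac{N+2j}{1+2j},\qquad K_0=0 .$$

The first lemma is due to Cover and Ordentlich (1996). We include a short proof.

**Lemma 1** *If $\mathbf u\in\mathbf B$ and the nonnegative integers $n_1,\dots,n_N$ have sum $k$, then*

$$\prod_i(u^i)^{n_i}\le e^{K_k}\int\prod_i(b^i)^{n_i}\,\mu(d\mathbf b).$$

*Consequently UP has regret at most $K_T$.*

*Proof* With rising factorials, the right side equals $\prod_i(\frac12)_{n_i}/(\frac12)_k$. The left side is at most $\prod_i(n_i/k)^{n_i}$. It therefore suffices to show $\psi(k)\le\sum_i\psi(n_i)$, where $\psi(n)=\ln\big((\frac12)_ne^n/n^n\big)$ and $\psi(0)=0$.

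We have $\psi(n+1)-\psi(n)=\ln(n+\frac12)-\int_n^{n+1}\ln y\,dy\ge0$. By Stirling's formula, $\psi(\infty)=\frac12\ln2<2\psi(1)$. This proves the inequality when at least two $n_i$ are positive, and otherwise it is an equality. The last claim follows by expanding $S_T$ into monomials. □

We will use the estimates

$$K_k\le k\ln\big(e(1+N/k)\big)\quad(k\ge1),\qquad K_k\le2N+\frac{N-1}2\ln\frac kN\quad(k\ge N). \tag{5}$$

The first follows from $e^{K_k}\le\binom{N+k-1}{k}$. For the second, $K_N\le2N$, and each term with $j\ge N$ is at most $\frac{N-1}{2j+1}\le\frac{N-1}2\ln\frac{j+1}j$.

Next we study $f$ for $0<a<1$. Put $c=a/(1-a)$, $p_0=a/(1+a)$ and $w_0=p_0(1-p_0)$. Direct calculation gives

$$v=\frac1{4c(1+c)}=\frac{w_0}{(c+p_0)^2},\qquad w_0=\frac1{4(1+v)}. \tag{6}$$

The objective in (2) is $G(p,q)=\ln\frac{c+q}{c+p}$. For $\lambda>0$ let

$$g(\lambda)=\max_{p,q\in[0,1]}\{G(p,q)-\lambda\,\mathrm{kl}(q\|p)\}.$$

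The maximum exists by upper semicontinuity, and $g$ is nonnegative and nonincreasing.

Let $A(\theta)=e^\theta-1-\theta$. For $\theta>0$ define $p_\theta<q_\theta$ by

$$\frac{q_\theta}{1-q_\theta}=a\,\frac{A(\theta)}{A(-\theta)},\qquad\frac{p_\theta}{1-p_\theta}=e^{-\theta}\frac{q_\theta}{1-q_\theta}. \tag{7}$$

Let $\xi(\tau)$ be the probability whose odds are $e^\tau$ times those of $p_\theta$. Then $\xi'=\xi(1-\xi)$, and

$$|(\ln\xi')'|\le1,\qquad q_\theta-p_\theta=\int_0^\theta\xi'(\tau)\,d\tau,\qquad\mathrm{kl}(q_\theta\|p_\theta)=\int_0^\theta\tau\,\xi'(\tau)\,d\tau. \tag{8}$$

**Lemma 2** *Let $0<a<1$, $\rho>0$ and $\bar\rho=\min\{\rho,1\}$.*

(a) *There is $\theta\in(0,\,1+2e^{1+2\rho/a}]$ with $\mathrm{kl}(q_\theta\|p_\theta)=\rho$ and $f(\rho)=G(p_\theta,q_\theta)$.*

(b) *$f(\rho)=\min_{\lambda>0}\{\lambda\rho+g(\lambda)\}$. In particular, $f$ is nondecreasing and $f(\rho)/\rho$ is nonincreasing.*

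(c) *$\ln(1+\sqrt{v\bar\rho})\le f(\rho)\le2\ln(1+2\sqrt{v\bar\rho})$, and $f(\rho)\le\ln(1/a)$.*

(d) *$f(\rho)/\sqrt{2v\rho}\to1$ as $\rho/a\to0$.*

*Proof* Fix $\lambda$ and let $(p,q)$ attain $g(\lambda)$. The objective is positive at $(\frac12,\frac12+\varepsilon)$ for small $\varepsilon>0$, so $q>p$. Finiteness of $\mathrm{kl}$ gives $p>0$. Its infinite slope at $q=1$ gives $q<1$. Hence $(p,q)$ is a stationary point. With $\theta=\ln\frac{q(1-p)}{p(1-q)}$, this means

$$\frac1\lambda=\theta(c+q)=(c+p)\frac{q-p}{p(1-p)}.$$

Multiply the second equality by $1-a$, and use $\frac{q-p}p=(1-q)(e^\theta-1)$ and $\frac{q-p}{1-p}=q(1-e^{-\theta})$. We obtain

$$\theta\big(a(1-q)+q\big)=a(1-q)(e^\theta-1)+q(1-e^{-\theta}).$$

This says that $(p,q)=(p_\theta,q_\theta)$.

Since $A(\theta)=\theta^2\int_0^1(1-\tau)e^{\tau\theta}d\tau$, the ratio $A(\theta)/A(-\theta)$ is increasing and lies in $[1,e^{2\theta}]$. Thus $\theta(c+q_\theta)$ is strictly increasing. It follows that, for every $\theta>0$, the pair $(p_\theta,q_\theta)$ is the maximizer for $\lambda_\theta=1/(\theta(c+q_\theta))$.

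The function $\mathrm{kl}(q_\theta\|p_\theta)$ is continuous in $\theta$ and is at most $\theta$ by (8). For $\theta>1$, (7) gives $q_\theta\ge a/2$ and $p_\theta\le a/(\theta-1)$. As $\mathrm{kl}(q\|p)\ge\max\{0,\,q\ln\frac q{ep}\}$, we get

$$\mathrm{kl}(q_\theta\|p_\theta)\ge\frac a2\ln\frac{\theta-1}{2e}.$$

So the value $\rho$ is taken at some $\theta$ in the stated range. For this $\theta$,

$$f(\rho)\ge G(p_\theta,q_\theta)=\lambda_\theta\rho+g(\lambda_\theta).$$

By definition, $f(\rho)\le\lambda\rho+g(\lambda)$ for every $\lambda$. This proves (a) and (b).

For the lower bound in (c), take $p=p_0$ and $q=p_0+\sqrt{w_0\bar\rho}\le1$. Then $\mathrm{kl}(q\|p)\le(q-p)^2/w_0=\bar\rho$, and $G(p,q)=\ln(1+\sqrt{v\bar\rho})$ by (6).

For the upper bound, let $q\ge p$ be feasible in (2). The Hellinger bound on relative entropy gives $\sqrt q-\sqrt p\le\sqrt{\bar\rho}$. The function $y\mapsto\sqrt{c+y^2}$ has slope at most $(1+c)^{-1/2}$ on $[0,1]$. Therefore

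$$\sqrt{\frac{c+q}{c+p}}\le1+\sqrt{\frac{\bar\rho}{c(1+c)}}=1+2\sqrt{v\bar\rho}.$$

The bound $f\le\ln(1/a)$ is immediate from (2).

For (d), $\theta$ is bounded by (a), and the odds of $\xi$ are $ae^{O(\theta)}$ on $[0,\theta]$. By (8), $\rho=\frac12w_0\theta^2e^{O(\theta)}$. Since $w_0\ge a/4$, this forces $\theta\to0$. Hence $p_\theta\sim p_0$ and $q_\theta-p_\theta\sim w_0\theta$. By (6), $(q_\theta-p_\theta)/(c+p_\theta)\sim\sqrt{2v\rho}$. This quantity tends to $0$, and (d) follows. □

## 4 Simple Portfolio Selection Strategy XEG and Its Competitive Performance

Helmbold et al. (1998) derived EG as a first-order approximation to an entropy-penalized update. We use the update itself and denote it by XEG$(\mathbf b_1,\lambda)$.

- On the first day, the investor uses a portfolio $\mathbf b_1$ with positive entries.
- After day $t$, the investor moves to
$$\mathbf b_{t+1}=\arg\max_{\mathbf b\in\mathbf B}\{\ln(\mathbf b\cdot\mathbf x_t)-\lambda\,\mathrm{KL}(\mathbf b\|\mathbf b_t)\}.$$

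The maximizer is unique, has positive entries, and satisfies

$$b_{t+1}^i\propto b_t^i\exp\Big(\frac{x_t^i}{\lambda\,\mathbf b_{t+1}\cdot\mathbf x_t}\Big). \tag{9}$$

It can be computed by solving one monotone scalar equation.

**Theorem 1** *Let $a>0$ and $\mathbf x_1,\dots,\mathbf x_T\in[a,1]^N$. For every $\mathbf u\in\mathbf B$, XEG$(\mathbf b_1,\lambda)$ satisfies*

$$\sum_{t=1}^T\ln(\mathbf b_t\cdot\mathbf x_t)\ge\ln S_T(\mathbf u)-\lambda\,\mathrm{KL}(\mathbf u\|\mathbf b_1)-Tg(\lambda).$$

*With uniform $\mathbf b_1$ and the best $\lambda$, its regret is at most $Tf\big((\ln N)/T\big)$.*

*Proof* We begin with the three-point argument for proximal methods (Chen and Teboulle 1993). By concavity of the logarithm and (9),

$$\ln\frac{\mathbf u\cdot\mathbf x_t}{\mathbf b_{t+1}\cdot\mathbf x_t}\le\frac{(\mathbf u-\mathbf b_{t+1})\cdot\mathbf x_t}{\mathbf b_{t+1}\cdot\mathbf x_t}=\lambda\sum_i(u^i-b_{t+1}^i)\ln\frac{b_{t+1}^i}{b_t^i}.$$

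Hence

$$\ln\frac{\mathbf u\cdot\mathbf x_t}{\mathbf b_t\cdot\mathbf x_t}\le\lambda\big[\mathrm{KL}(\mathbf u\|\mathbf b_t)-\mathrm{KL}(\mathbf u\|\mathbf b_{t+1})\big]+\Big[\ln\frac{\mathbf b_{t+1}\cdot\mathbf x_t}{\mathbf b_t\cdot\mathbf x_t}-\lambda\,\mathrm{KL}(\mathbf b_{t+1}\|\mathbf b_t)\Big].$$

Write $\mathbf x_t=a\mathbf 1+(1-a)\mathbf z$ with $\mathbf z\in[0,1]^N$, and put $p=\mathbf b_t\cdot\mathbf z$ and $q=\mathbf b_{t+1}\cdot\mathbf z$. The data processing inequality gives $\mathrm{KL}(\mathbf b_{t+1}\|\mathbf b_t)\ge\mathrm{kl}(q\|p)$. So the last bracket is at most $g(\lambda)$. Summing over $t$ proves the first claim. The second follows from $\mathrm{KL}(\mathbf u\|\mathbf b_1)\le\ln N$ and Lemma 2(b). □

## 5 A More Complicated Portfolio Selection Strategy AXEG

Theorem 1 has $\ln N$ where (3) has $L$. To reduce it, we combine experts who run XEG from different initial portfolios. For an integer $k\ge0$ and $\lambda>0$, the strategy AXEG$(k,\lambda)$ is as follows.

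- There is one expert for each vector $\mathbf n$ of $N$ nonnegative integers with sum $k$.
- Expert $\mathbf n$ runs XEG$\big(\frac{\mathbf n+\mathbf 1}{k+N},\lambda\big)$.
- The investor applies (4) with weights $\pi_k(\mathbf n)=\binom{k}{n_1,\dots,n_N}\int\prod_i(b^i)^{n_i}\mu(d\mathbf b)$.

We remove the parameters by a second application of (4). Put $D_k=\ln\frac{N+k}{k+1}$. For $i\ge1$ let $k_i$ be the largest $k$ with $K_k\le i$, which exists because $K_k\to\infty$. The strategy AXEG gives weight $\frac12$ to UP. For all integers $i,j\ge1$, it gives weight $\frac1{2i(i+1)j(j+1)}$ to AXEG$(k_i,\,j/D_{k_i})$. It depends on neither $T$ nor $a$.

Define

$$U_k=K_k+Tf(D_k/T),\qquad U=\min\Big\{K_T,\ \min_{k\ge0}U_k\Big\}.$$

**Theorem 2** *We have $V\le U$. Moreover, for all $T$, all $a$ and all sequences of price relatives in $[a,1]^N$, AXEG satisfies*

$$R_T\le U+4\ln(U+2)+3. \tag{10}$$

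*Proof* By Lemma 1, $V\le K_T$, and AXEG has regret at most $K_T+\ln2$. This settles the case $U=K_T$, which includes $a=0$.

Now let $a>0$, and let $\mathbf u$ be the BCRP. Draw $\mathbf n$ from the multinomial law with $k$ trials and probabilities $\mathbf u$. Since $\mathbb E\frac1{n_i+1}\le\frac1{(k+1)u^i}$, Jensen's inequality gives the standard estimate for Laplace's rule:

$$\mathbb E\,\mathrm{KL}\Big(\mathbf u\,\Big\|\,\frac{\mathbf n+\mathbf 1}{k+N}\Big)\le\sum_{i:\,u^i>0}u^i\ln\mathbb E\frac{u^i(k+N)}{n_i+1}\le D_k .$$

By Lemma 1, $\pi_k$ is at least $e^{-K_k}$ times this multinomial law. Jensen's inequality and Theorem 1 now yield

$$\ln\sum_{\mathbf n}\pi_k(\mathbf n)W_T^{\mathbf n}\ge-K_k+\mathbb E\ln W_T^{\mathbf n}\ge\ln S_T(\mathbf u)-K_k-\lambda D_k-Tg(\lambda). \tag{11}$$

By Lemma 2(b), the best $\lambda$ gives regret at most $U_k$. Thus $V\le U$.

To prove (10), suppose $U=U_k$ and let $i=\lfloor K_k\rfloor+1$. Then $k_i\ge k$, so $D_{k_i}\le D_k$. Let $\lambda$ attain the minimum in Lemma 2(b) for $\rho=D_{k_i}/T$, and let $j=\lfloor\lambda D_{k_i}\rfloor+1$. Since $g$ is nonincreasing, (11) shows that AXEG$(k_i,j/D_{k_i})$ has regret at most

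$$i+j+Tg(\lambda)\le U+2.$$

Since $g\ge0$, both $i$ and $j$ are at most $U+1$. The weight of this strategy is therefore at least $\frac12(U+2)^{-4}$, and (10) follows. □

## 6 The Minimax Regret and the Optimality of AXEG

**Theorem 3** *Let $N\ge2$, $T\ge1$ and $0\le a<1$, and let $\Phi$ be given by (3).*

(i) *There are universal constants $C_1,C_2>0$ such that $C_1\Phi\le V\le U\le C_2\Phi$.*

(ii) *For every $\varepsilon>0$ there is $L_0$, depending only on $\varepsilon$, such that $N\ge s$ and $L\ge L_0$ imply*
$$(1-\varepsilon)\Phi\le V\le U\le(1+\varepsilon)\Phi .$$

(iii) *If $N<s$, then $\Phi-3N\le V\le U\le\Phi+6N$.*

*Consequently, the regret of AXEG is always $O(1+V)$. It is at most $(1+o(1))V$ along every sequence of triples $(N,T,a)$ for which $V\to\infty$ and $N/\max\{1,s\}$ tends to $0$ or to $\infty$.*

The lower bounds come from three markets. In the first, the benchmark holds the best stock from each of several groups.

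**Lemma 3** *Let $0<a<1$, $0<p<1$ and $kn\le N$. Let $Z_1,\dots,Z_n$ be independent $\mathrm{Bin}(T,p)$ variables, and put $\bar q=\mathbb E\max_iZ_i/T$. Then*

$$V\ge T\,G(p,\bar q)-\frac{4vT}k. \tag{12}$$

*Moreover, for all $0\le a<1$,*

$$V\ge\min\{N,s\}/4000. \tag{13}$$

*Proof* Let all price relatives be independent, equal to $1$ with probability $p$ and to $a$ otherwise. By Jensen's inequality, the investor's expected logarithmic return is at most $\ln(a+(1-a)p)$ each day.

Form $k$ disjoint groups of $n$ stocks. In each group select the stock with the most ones, breaking ties by index. Consider the CRP with weight $1/k$ on each selected stock. The selection is invariant under permutations of the days, and the groups are independent. So on any given day, the number $H$ of selected stocks with price relative $1$ is $\mathrm{Bin}(k,\bar q)$. The CRP returns $a+(1-a)H/k$ on that day.

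Let $\phi(j)=1/(c+j/k)$ and $H'\sim\mathrm{Bin}(k-1,\bar q)$. We have

$$\mathbb E\big[\tfrac Hk\phi(H)\big]=\bar q\,\mathbb E\phi(H'+1),\qquad\mathbb E\phi(H)=\bar q\,\mathbb E\phi(H'+1)+(1-\bar q)\,\mathbb E\phi(H').$$

In particular, $1=\mathbb E[(c+H/k)\phi(H)]\ge(c+\bar q)\,\mathbb E\phi(H'+1)$. Also $\phi(j)-\phi(j+1)\le\phi(j+1)/(kc)$. Using $\ln y\le y-1$ and (6), we obtain

$$\begin{aligned}\mathbb E\ln\frac{c+\bar q}{c+H/k}&\le\mathbb E\big[(\bar q-H/k)\phi(H)\big]=\bar q(1-\bar q)\,\mathbb E\big[\phi(H')-\phi(H'+1)\big]\\&\le\frac{\bar q}{kc(c+\bar q)}\le\frac{4v}k .\end{aligned}$$

Summing over the days proves (12).

For (13), let $m=\min\{N,s\}$ and raise $a$ until $\sqrt{vT}=m/200$. This does not increase $V$. Now $v\le T$, so $2Tw_0\ge\frac14$ by (6). Take $p=p_0$, $n=2$ and $k=\lfloor N/2\rfloor\ge N/3$.

The variable $Y=Z_1-Z_2$ satisfies $\mathbb EY^2=2Tw_0$ and $\mathbb EY^4\le3(2Tw_0)^2+2Tw_0\le7(2Tw_0)^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{2Tw_0/7}$. Thus $\bar q-p_0=\mathbb E|Y|/(2T)\ge\sqrt{w_0/(14T)}$. By (6) and (12),

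$$V\ge T\ln\Big(1+\sqrt{\frac v{14T}}\Big)-\frac{12vT}N\ge\frac m{1600}-\frac{3m}{10000}\ge\frac m{4000}.\qquad\square$$

The second market rewards stocks that the investor has neglected.

**Lemma 4** *Let $k,n,h$ be positive integers with $kn^h\le N$ and $T\le kh$.*

(a) *If $k=1$, then $V\ge-T\ln\big(a+(1-a)/n\big)$.*

(b) *If $akn\le1$, then $V\ge T\ln\frac n{2e}$.*

*Proof* Label $kn^h$ stocks by $(i,y_1,\dots,y_h)$, with $i\le k$ and $y_j\le n$. Give any other stocks the label of the first one. Cut the days into at most $h$ consecutive blocks of length $k$, the last possibly incomplete. In block $j$, a *class* is the set of stocks with a given pair $(i,y_j)$.

Suppose that $m$ values of $i$ are still unused in the current block. One of their $mn$ classes holds at most a fraction $1/(mn)$ of the investor's wealth. The market gives this class price relative $1$, gives all other stocks $a$, and marks the value $i$ of this class as used. The investor's return is at most $a+(1-a)/(mn)$.

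Each $i$ is used at most once per block. Hence one stock with first label $i$ belongs to all the classes chosen for $i$. The equally weighted CRP on these $k$ stocks returns at least $1/k$ every day. This proves (a).

If $akn\le1$, the investor's return is at most $2/(mn)$, so the daily regret is at least $\ln(n/2)+\ln(m/k)$. Within a block, $m$ runs through $k,k-1,\dots$. The average of $\ln(m/k)$ over any initial part of a block is thus at least $\frac1k\ln(k!/k^k)\ge-1$. This proves (b). □

The third market is tilted in favour of a hidden portfolio.

**Lemma 5** *We have $V\ge\frac{N-1}2\ln\frac{T\min\{v,N\}}{6\pi eN^2}$.*

*Proof* After raising $a$ if necessary, we may assume $v\le N$. Let $Q$ be the law of the market in Lemma 3 with $p=p_0$, and put $\mathbf y_t=\mathbf x_t/(a+(1-a)p_0)$. Under $Q$, the variables $y_t^i$ are independent, with mean $1$, variance $v$ and third central moment $2v^2$.

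The products $\prod_t\mathbf u\cdot\mathbf y_t$ and $\prod_t\mathbf b_t\cdot\mathbf y_t$ are probability densities with respect to $Q$. Call the corresponding laws $P_{\mathbf u}$ and $P$. Draw $\mathbf u$ uniformly from $\mathbf B$, and then draw the market from $P_{\mathbf u}$. The expected regret is at least $\mathbb E\,\mathrm{KL}(P_{\mathbf u}\|P)$. This in turn is at least the mutual information $I$ between $\mathbf u$ and the market.

Under $P_{\mathbf u}$ the days are independent, with

$$\mathbb E(y_t^i-1)=vu^i,\qquad\mathbb E(y_t^i-1)^2=v+2v^2u^i.$$

So $\frac1{vT}\sum_t(y_t^i-1)$ is an unbiased estimator of $u^i$. Its mean squared error, averaged over $\mathbf u$, is at most $(1+2v/N)/(vT)\le3/(vT)$.

The vector $(u^1,\dots,u^{N-1})$ has differential entropy $-\ln(N-1)!\ge-(N-1)\ln N$. A Gaussian maximizes entropy for a given second moment, so the conditional entropy of this vector given the market is at most $\frac{N-1}2\ln\frac{6\pi e}{vT}$. Subtracting gives the required bound on $I$. □

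*Proof of Theorem 3* We have $V\le U$ by Theorem 2. Write $\sigma=\max\{1,s\}$.

**Step 1: the case $N<s$.** Here $T>N$ and $vT>N^2$. Lemma 5 gives $V\ge\Phi-3N$.

If $v\ge N$, then $U\le K_T\le\Phi+2N$ by (5). If $v<N$, take $k=\lfloor vT/N\rfloor\ge N$. Then $K_k\le\Phi+2N$ and $D_k\le N/(k+1)\le N^2/(vT)$. Lemma 2(c) gives $Tf(D_k/T)\le4\sqrt{vTD_k}\le4N$. This proves (iii).

Since $\Phi\ge N/4$, and $V\ge N/4000$ by (13), part (i) follows in this case.

**Step 2: the upper bound for $N\ge s$.** Here $L\ge1$ and $N=\sigma e^{L-1}$. Since $\sigma\le T$, (5) gives

$$K_T\le T(L+\ln2). \tag{14}$$

For $a>0$ take $k=\lfloor\sigma/L\rfloor$. Then $D_k\le\ln(1+Le^{L-1})\le L+\ln L$. By Lemma 2(b),

$$f(D_k/T)\le\Big(1+\frac{\ln L}L\Big)f(L/T).$$

If $k=0$, then $K_k=0$. If $k\ge1$, then $\sigma>1$, because $\sigma=1$ implies $L>1$. Thus $L\le\sigma=s\le T$. The first bound in (5) increases with $k$, so

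$$K_k\le\frac sL(1+L+\ln L)\le2s.$$

On the other hand, Lemma 2(c) and concavity of the logarithm give

$$Tf(L/T)\ge T\ln\Big(1+\frac sT\sqrt L\Big)\ge s\ln(1+\sqrt L).$$

Combining these estimates with (14), we obtain

$$U\le\Big(1+\frac{1+\ln L}L+\frac2{\ln(1+\sqrt L)}\Big)\Phi .$$

This proves the upper bounds in (i) and (ii).

**Step 3: the lower bound in (ii).** It suffices to show that every sequence of triples with $L\to\infty$ has a subsequence along which $V\ge(1-o(1))\Phi$. Put $\rho=L/T$, with $\rho/a=\infty$ if $a=0$. After passing to a subsequence, one of the following three cases holds.

*Case 1: $\rho/a$ is bounded.* Let $L'=L-L^{3/4}$. Apply Lemma 2(a) at $L'/T$ to obtain $\theta$, $p=p_\theta$ and $q=q_\theta$. The values of $\theta$ are bounded. By (8),

$$\tfrac12e^{-\theta}\theta^2\,Tq(1-q)\le L'\le\theta T(q-p).$$

Hence $\Delta=2\sqrt{Tq(1-q)}$ satisfies

$$\theta\Delta=O(\sqrt L),\qquad\frac{\Delta}{T(q-p)}\le\frac{\theta\Delta}{L'}\to0. \tag{15}$$

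By Chebyshev's inequality, $\mathrm{Bin}(T,q)$ gives mass at least $\frac34$ to $\{z:|z-Tq|\le\Delta\}$. Its log-likelihood ratio with respect to $\mathrm{Bin}(T,p)$ at $z$ is $L'+\theta(z-Tq)$. Therefore $Z_1\sim\mathrm{Bin}(T,p)$ satisfies

$$\Pr(Z_1\ge Tq-\Delta)\ge\tfrac34e^{-L'-\theta\Delta}.$$

In Lemma 3 take $k=\lceil\sigma\rceil$ and $n=\lfloor N/k\rfloor\ge e^{L-1}/4$. By (15), $n$ times this probability tends to infinity. So $\max_iZ_i\ge Tq-\Delta$ with probability $1-o(1)$.

On the complementary event we use $\max_iZ_i-Tp\ge-|Z_1-Tp|$. By (8), $\mathbb E|Z_1-Tp|\le\sqrt{Tp(1-p)}=O(\Delta)$. Together with (15), this gives $\bar q-p\ge(1-o(1))(q-p)$. The function $G(p,\cdot)$ is increasing, concave and zero at $p$. By Lemma 2(b),

$$G(p,\bar q)\ge(1-o(1))f(L'/T)\ge(1-o(1))f(\rho).$$

It remains to bound the last term of (12). Both $\rho$ and $v\rho\le\rho/(4a)$ are bounded. Thus $v\le T$ eventually, so $k\ge s=\sqrt{vT}$ and $4vT/k\le4\sqrt{vT}$. By Lemma 2(c), $Tf(\rho)$ is at least a positive constant times $\sqrt{vTL}$. The last term of (12) is therefore negligible, and $V\ge(1-o(1))Tf(\rho)\ge(1-o(1))\Phi$.

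*Case 2: $\rho/a\to\infty$ and $a$ is bounded away from $0$.* Now $\rho\to\infty$ and $\ln N\ge L-1$, so $n=\lfloor N^{1/T}\rfloor\to\infty$. Lemma 4(a) with $h=T$ gives

$$V\ge T\Big(\ln\frac1a-\frac{1-a}{an}\Big)\ge\Big(1-\frac1{an}\Big)T\ln\frac1a\ge(1-o(1))\Phi .$$

*Case 3: $\rho/a\to\infty$ and $a\to0$.* Put $r=\min\{1,\rho\}/a$ and $m=\min\{\ln r,L\}$. Both tend to infinity. Lemma 2(c) gives $f(\rho)\le\ln(2+2r)$, so $\Phi\le T(m+\ln4)$ eventually.

Also $v\rho\ge r/8\ge1$ eventually, which gives $s\ge T/\sqrt L$. Hence $N=\sigma e^{L-1}\ge Te^L/L$ for large $L$. Choose

$$h=\lceil L/m^2\rceil,\qquad k=\lceil T/h\rceil\le T,\qquad n=\lfloor e^m/(2m^2)\rfloor .$$

If $h=1$, then $m^2\ge L$ and $n\le e^L/L$. If $h\ge2$, then $h\le2L/m^2$, and $n^h\le e^{2L/m}\le e^L/L$ eventually. In both cases $kn^h\le N$.

Furthermore, $ae^m\le\min\{1,\rho\}$ and $k\le1+m^2/\rho$. So $akn\le(1+m^2)/(2m^2)\le1$. Lemma 4(b) gives

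$$V\ge T\big(m-2\ln m-O(1)\big)\ge(1-o(1))\Phi .$$

This completes the proof of (ii).

**Step 4: the lower bound in (i) for $N\ge s$.** Take $L_0$ from (ii) with $\varepsilon=\frac12$. Only the case $L<L_0$ remains. There, Lemma 2(c) gives $\Phi\le\min\{4\sqrt{vTL},\,TL\}\le4L_0s$, while (13) gives $V\ge s/4000$.

Finally, $N/\sigma\to\infty$ means that $L\to\infty$, and $N/\sigma\to0$ implies $N<s$ and $\Phi/N\to\infty$. The claims about AXEG now follow from (10). □

## 7 Numerical Analysis

Our results concern the worst case, so this section evaluates guarantees and uses no market data.

Table 1 takes $a\in(0,1)$ fixed, $N=\lceil T^\beta\rceil$ and $T\to\infty$. Its last row follows from Theorem 3 and Lemma 2(d). At $\beta=\frac12$, the minimax regret is smaller than the best earlier bound by a factor of order $\sqrt{\ln T}$. For every other $\beta>0$, its leading constant is strictly smaller.

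**Table 1** Leading terms of the regret bounds

| Bound | $0<\beta<\frac12$ | $\beta=\frac12$ | $\beta>\frac12$ |
|---|---|---|---|
| WAAC | $\frac12N\sqrt T\ln T$ | $\frac12T\ln T$ | $N^2/(2a^2)$ |
| UP | $\frac{1-\beta}2N\ln T$ | $\frac14\sqrt T\ln T$ | $\Omega(\min\{N,T\})$ |
| EG | $\frac1a\sqrt{\frac\beta2T\ln T}$ | $\frac1{2a}\sqrt{T\ln T}$ | $\frac1a\sqrt{\frac\beta2T\ln T}$ |
| AXEG and $V$ | $\frac{1-2\beta}2N\ln T$ | $\Theta(\sqrt T)$ | $\frac{1-a}{2\sqrt a}\sqrt{(2\beta-1)T\ln T}$ |

When $N=\lceil e^{\rho T}\rceil$ with $\rho>0$ fixed, Theorem 3 shows that $V/T\to f(\rho)$. By Theorem 1, the simple strategy XEG already attains this limit. Table 2 evaluates it from (7) for $a=\frac12$.

**Table 2** Limiting regret per day for $a=\frac12$

| $\theta$ | $\rho$ | $f(\rho)$ | $\sqrt{2v\rho}$ | EG bound |
|---|---|---|---|---|
| 0.5 | 0.029 | 0.084 | 0.085 | 0.241 |
| 1 | 0.120 | 0.167 | 0.173 | 0.489 |
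| 2 | 0.474 | 0.318 | 0.344 | 0.974 |
| 4 | 1.485 | 0.514 | 0.609 | 1.723 |

## 8 Conclusions

This paper replaces the regret bound of WAAC by one that is optimal up to a universal factor for every number of stocks, every horizon and every lower bound on the price relatives. The bound is asymptotically exact when $N$ is much larger or much smaller than $\max\{1,s\}$. It is attained by combining experts who learn from different initial portfolios.

Two questions remain open. When $N$ is comparable to $\max\{1,s\}$, we have determined the order of the minimax regret but not its constant. AXEG is also defined by a very large mixture, and we do not give an efficient implementation of it.

## References

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E., & Warmuth, M. K. (1997). How to use expert advice. *Journal of the ACM*, *44*(3), 427–485.

Chen, G., & Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, *3*(3), 538–543.

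Cover, T. M. (1991). Universal portfolios. *Mathematical Finance*, *1*(1), 1–29.

Cover, T. M., & Ordentlich, E. (1996). Universal portfolios with side information. *IEEE Transactions on Information Theory*, *42*(2), 348–363.

Dalalyan, A. S., & Sebbar, M. (2018). Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. *Mathematical Statistics and Learning*, *1*(1), 1–35.

Davisson, L. D., McEliece, R. J., Pursley, M. B., & Wallace, M. S. (1981). Efficient universal noiseless source codes. *IEEE Transactions on Information Theory*, *27*(3), 269–279.

Gerchinovitz, S., & Yu, J. Y. (2014). Adaptive and optimal online linear regression on $\ell^1$-balls. *Theoretical Computer Science*, *519*, 4–28.

Hazan, E., & Kale, S. (2009). On stochastic and worst-case models for investing. In *Advances in Neural Information Processing Systems 22*.

Helmbold, D. P., Schapire, R. E., Singer, Y., & Warmuth, M. K. (1998). On-line portfolio selection using multiplicative updates. *Mathematical Finance*, *8*(4), 325–347.

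Jézéquel, R., Ostrovskii, D. M., & Gaillard, P. (2022). Efficient and near-optimal online portfolio selection. arXiv:2209.13932.

Jouanne, V., Santoni, M. L., & Scullin, M. L. (2026). Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058.

Ordentlich, E., & Cover, T. M. (1998). The cost of achieving the best portfolio in hindsight. *Mathematics of Operations Research*, *23*(4), 960–982.

Orseau, L., Lattimore, T., & Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. In *Proceedings of the 28th International Conference on Algorithmic Learning Theory*.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Proceedings of the 16th Annual Conference on Learning Theory* (pp. 303–313).

Vovk, V. (1998). A game of prediction with expert advice. *Journal of Computer and System Sciences*, *56*(2), 153–173.

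Vovk, V., & Watkins, C. (1998). Universal portfolio selection. In *Proceedings of the 11th Annual Conference on Computational Learning Theory* (pp. 12–23).

Zhang, Y., & Yang, X. (2016). Online portfolio selection strategy based on combining experts' advice. *Computational Economics*. doi:10.1007/s10614-016-9585-0.
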